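# Optimal exponential rates for branch-and-cut on submodular interdiction games with small items

Claude

*Autonomous unpublished manuscript*

## Abstract

In a submodular interdiction game, a leader removes at most $k$ items, and a follower then maximizes a monotone submodular function over the remaining items under knapsack constraints. Tanınmış and Sinnl solve such games by branch-and-cut, using basic, improved, lifted and alternative interdiction cuts. We determine how far this approach can be improved in the worst case. We fix a relative gap $\varepsilon$ and assume that the items are small, which for a cardinality budget $B$ of the follower means $k=o(B)$.

With improved cuts, the worst-case size of a tree that branches on variables is $\beta^{k+o(k)}$. The worst-case number of cuts needed in the integer master problem is $\gamma^{k+o(k)}$. Both bases are explicit functions of $\varepsilon$, and neither decreases if every inequality valid for the follower's value function on the whole cube is allowed. The base $\gamma$ is also the optimal rate for arbitrary randomized algorithms that query the objective and an exact follower solver. With basic cuts alone, no function of $k$ and $\varepsilon$ bounds the tree size.

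As a special case, we obtain the optimal exponential query rate, at every fixed approximation ratio, for deleting $k$ elements to minimize a monotone submodular function. For ratio 2 the base is exactly $1.08$.

## 1 Introduction and Problem Definition

An interdiction game is a zero-sum bilevel problem in which the first player, the *leader*, disables resources of the second player, the *follower*. A common solution method keeps only the leader's variables and describes the follower's optimal value by cuts that are generated during branch-and-bound. Much of the work on this method consists of finding stronger cuts.

Tanınmış and Sinnl (2022) developed the method for submodular objectives. In their experiments, replacing the basic *submodular interdiction cut* (SIC) by an improved version gives a large gain, while the benefit of further strengthening depends on the application. In this paper we ask what any further strengthening, or any other algorithm, can achieve in the worst case.

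### 1.1 Problem Definition

Let $N$ be a set of $n$ items and let $z:2^N\to\mathbb R$ be non-decreasing and submodular, with $z(\emptyset)=0$. The follower's feasible sets are
$$\mathcal S=\Big\{S\subseteq N:\ \sum_{i\in S}c_i^\ell\le Q_\ell,\ \ell=1,\dots,L\Big\},$$
where $c_i^\ell\ge0$ and $Q_\ell>0$. We allow $L=0$. The game is
$$\mathrm{OPT}=\min_{|X|\le k}\Phi(X),\qquad \Phi(X)=\max\{z(S):S\in\mathcal S,\ S\cap X=\emptyset\}.$$
We identify $X\subseteq N$ with its incidence vector $x$. The *granularity* of the game is
$$\sigma=\sum_{\ell=1}^L\max_{i\in N}c_i^\ell/Q_\ell .$$
For a cardinality budget $B$ it equals $1/B$.

A *valid cut* is an inequality $w\ge g(x)$, where $g$ is affine and $g(x)\le\Phi(x)$ for all $x\in\{0,1\}^n$. Like the cuts of Tanınmış and Sinnl, it does not use the leader's budget. We measure the effort needed to reach a gap $\varepsilon\in(0,1)$ in three ways.

**Definition 1.** Fix a family of permitted cuts. A node of a tree that branches on the variables $x_i$ is *closed* if $w\ge(1-\varepsilon)\mathrm{OPT}$ holds for every $(w,x)$ that satisfies the node's fixings, $x\in[0,1]^n$, $\sum_i x_i\le k$ and all permitted cuts. An *$\varepsilon$-tree* is a tree whose leaves are all closed.

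**Definition 2.** An *$\varepsilon$-formulation* is a set of permitted cuts $g_1,\dots,g_t$ such that $\max_j g_j(X)\ge(1-\varepsilon)\mathrm{OPT}$ whenever $|X|\le k$.

**Definition 3.** A *value query* returns $z(S)$. A *follower query* returns an optimal response to any given $X\subseteq N$, with its value; ties are broken arbitrarily. An algorithm *$\varepsilon$-solves* a game if, with probability at least $2/3$, it returns $X$ with $|X|\le k$ and $(1-\varepsilon)\Phi(X)\le\mathrm{OPT}$.

### 1.2 Contribution and Outline

Put $\lambda=(1/\sqrt\varepsilon-1)^2$ and let $\beta=\beta(\varepsilon)>1$ be the solution of
$$\beta^{-1}+\beta^{-1/\lambda}=1. \tag{1}$$
With $H(p)=-p\ln p-(1-p)\ln(1-p)$, define $\gamma=\gamma(\varepsilon)$ by
$$\ln\gamma=\max_{0\le r\le(1-\varepsilon)/\varepsilon}F(r),\qquad F(r)=(1+r)H\Big(\frac1{1+r}\Big)-rH(\varepsilon)-H(\varepsilon r). \tag{2}$$
Both bases are continuous in $\varepsilon$. Unless stated otherwise, asymptotic notation refers to $k\to\infty$ with $\varepsilon$ fixed.

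**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and numbers $\sigma_k\ge0$ with $k\sigma_k\to0$. Let $\mathcal G_k$ be the class of games with leader's budget $k$, granularity at most $\sigma_k$ and any number of items.*

1. *The worst case over $\mathcal G_k$ of the least number of leaves of an $\varepsilon$-tree is $\beta^{k+o(k)}$. This holds both when only improved SICs are permitted and when all valid cuts are permitted.*
2. *The worst case over $\mathcal G_k$ of the least size of an $\varepsilon$-formulation is $\gamma^{k+o(k)}$, again for both families of cuts.*
3. *Every game in $\mathcal G_k$ can be $\varepsilon$-solved with $\gamma^{k+o(k)}$ follower queries and $n\gamma^{k+o(k)}$ value queries. Every algorithm that $\varepsilon$-solves all these games makes $\Omega(\gamma^k/k)$ queries in total on some game with $n=O(k)$.*

Thus, for small items, the improved SIC already attains the best exponential rate in all three measures. Table 1 gives rounded values of the bases. As $\varepsilon\to0$, both are asymptotic to $1/(\varepsilon\ln(1/\varepsilon))$.

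| $\varepsilon$ | 0.5 | 0.25 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| $\beta$ (leaves) | 1.29 | 2 | 3.94 | 6.80 | 25.5 |
| $\gamma$ (cuts, queries) | 1.08 | 1.35 | 2.17 | 3.43 | 12.0 |

*Table 1: The optimal bases.*

Section 2 collects the tools. Section 3 treats trees, including those with basic SICs, and Section 4 treats formulations and queries. Section 5 shows that part 1 fails without an assumption on the granularity. Even then, additional cuts can reduce the base only by a factor $e+o(1)$ as $\varepsilon\to0$. Section 6 lists open questions.

### 1.3 Previous and Related Work

Interdiction cuts for linear objectives appear in Israeli and Wood (2002) and Fischetti et al. (2019). The improved SIC of Tanınmış and Sinnl (2022) is the polymatroid inequality of Edmonds (1970), applied to a feasible set of the follower. Zhou et al. (2026) derive cuts for network interdiction when the value function itself is submodular or supermodular. Yu and Küçükyavuz (2023) strengthen polymatroid inequalities for certain concave objectives by using a cardinality constraint. Cuts that use the budget in this way fall outside parts 1 and 2 of Theorem 1, but part 3 covers every query algorithm that employs them.

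Lower bounds on tree size from symmetric instances go back to Jeroslow (1974). Dadush and Tiwari (2020) and Dey et al. (2023) treat general disjunctions by counting what a single leaf can certify. Equations of the form (1) describe tree growth in the abstract branching model of Le Bodic and Nemhauser (2017), which Jiang (2026) studies in the presence of cuts. In that model the progress made by a branching is an assumption, whereas we derive it for an actual relaxation. Our branching rule resembles the greedy encoding of Kleitman and Winston (1982).

For $L=0$ the game is submodular minimization with a cardinality lower bound. Svitkina and Fleischer (2011) rule out a ratio of $o(\sqrt{n/\ln n})$ with polynomially many queries and give a matching bicriteria algorithm. Our query lower bound uses their pair of functions (see also Goemans et al., 2009) with different parameters. The main new ingredient is an algorithm that meets the resulting exponent at every constant ratio. For comparison, repeatedly interdicting an item sampled in proportion to its cut coefficient gives the base $1/\varepsilon$.

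Randomized branching that tolerates errors is analyzed by Kulik and Shachnai (2020), and Esmer et al. (2024) obtain optimal bases in an oracle model. Both works approximate the number of deleted elements. Here that number is a hard constraint and the objective value is approximated. We know of no earlier determination of any rate in Theorem 1.

## 2 Submodular Interdiction Cuts and the Greedy Tree

### 2.1 Preliminaries

Write $\rho_i(S)=z(S\cup\{i\})-z(S)$. For an ordered set $S\in\mathcal S$, let $S_{<i}$ be the set of predecessors of $i$. The *basic* and the *improved* SIC of $S$ are
$$w\ge z(S)-\sum_{i\in S}\rho_i(\emptyset)x_i\qquad\text{and}\qquad w\ge\sum_{i\in S}\rho_i(S_{<i})(1-x_i).$$
Both are valid (Tanınmış and Sinnl, 2022, Theorems 1 and 2; we use the numbering of the arXiv version). For a vector $d$ we write $d(S)=\sum_{i\in S}d_i$.

The granularity enters our arguments only through the following lemma.

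**Lemma 1.** *Let $O\in\mathcal S$ and $T\subseteq N$. Order $V=T\cup O$, and put $d_i=\rho_i(V_{<i})$ and $\delta=(|T|+1)\sigma$. Then some improved SIC $w\ge g(x)$ satisfies*
$$g(x)\ge(1-\delta)z(V)-\sum_{i\in V}d_ix_i\qquad\text{for all }x\in[0,1]^n .$$

*Proof.* Consider a row $\ell$ that $V$ violates, and let $\bar c=\max_i c_i^\ell$. The violation is at most $|T|\bar c$. Mark items of $V$ with $c_i^\ell>0$, in non-decreasing order of $d_i/c_i^\ell$, until the unmarked items satisfy the row. The marked items cost at most $(|T|+1)\bar c$. Their ratio of gain to cost is at most $d(V)/c^\ell(V)\le z(V)/Q_\ell$. Their total gain is therefore at most $(|T|+1)(\bar c/Q_\ell)z(V)$.

Do this separately for each violated row, and let $S$ consist of the items never marked. Then $S\in\mathcal S$ and $d(S)\ge(1-\delta)z(V)$. In the inherited order, submodularity gives $\rho_i(S_{<i})\ge d_i$. So the improved SIC of $S$ has $g(x)\ge\sum_{i\in S}d_i(1-x_i)$, which implies the claim. ∎

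### 2.2 The Greedy Tree

A node is a pair $(D,T)$, where $D$ contains the items fixed to one and $T$ the items fixed to zero. Both sets are listed in order of fixing, and the other items are *free*. The *greedy tree* always branches on the free item with the largest $\rho_i(T)$, breaking ties by index. Submodularity gives the following property.

> **(P)** If $i$ enters $T$ with marginal gain $\mu$, then every item that is free at that moment has gain at most $\mu$ with respect to every superset of the current $T$.

In particular, the gains along $T$ are non-increasing. Whenever we apply Lemma 1 at a node, the items of $T$ come first, in their own order.

### 2.3 The Uniform Game

The game $\mathcal U(m,k)$ has $n=m+k$ items and $z(S)=\min\{|S|,m\}$. The follower is unconstrained, so the game belongs to $\mathcal G_k$. Here
$$\Phi(X)=\min\{n-|X|,m\},\qquad\mathrm{OPT}=m.$$
All lower bounds that we derive from this game remain true if the follower has any cardinality budget $B\ge m$.

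## 3 The Size of Branch-and-Cut Trees

### 3.1 An Upper Bound for Improved Cuts

At a node of the greedy tree, the gap is controlled by the number of zeros and the remaining budget. The rounding in the next proof is that of separation option S2 of Tanınmış and Sinnl.

**Lemma 2.** *Consider a node $(D,T)$ of the greedy tree with $b=|T|$ and $h=k-|D|\ge0$. Let $\kappa=h/(\sqrt h+\sqrt b)^2$, or $\kappa=0$ if $h=0$ or no item is free. Let $x\in[0,1]^n$ satisfy the fixings and $\sum_i x_i\le k$. Then there are a set $X$ with $|X|\le k$ and an improved SIC with*
$$g(x)\ge\big(1-\kappa-(b+1)\sigma\big)\Phi(X).$$

*Proof.* Improved SICs are non-negative on the cube, so we may assume that the factor on the right is positive. Let $X$ consist of $D$ and the $h$ free items with the largest $x_i$, or all free items if there are fewer. Let $O$ be an optimal response to $X$, and apply Lemma 1. Put $P=O\setminus T$ and $\Lambda=\sum_{i\in P}d_ix_i$. Since $x$ vanishes on $T$ and $z(V)\ge\Phi(X)$, it suffices to prove $\Lambda\le\kappa z(V)$.

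Suppose $\Lambda>0$. Then $h\ge1$, and $b\ge1$ because $\kappa<1$. Let $\xi=\max_{i\in P}x_i>0$, and let $\mu$ be the gain of the last item of $T$. The $h$ free items in $X$ all have $x_i\ge\xi$. Hence $x(P)\le h(1-\xi)$, and in particular $\xi<1$. By (P),
$$\Lambda\le\mu h(1-\xi),\qquad\Lambda\le\xi\,d(P),\qquad d(T)\ge b\mu .$$
The Cauchy–Schwarz inequality now gives
$$z(V)=d(T)+d(P)\ge\Lambda\Big(\frac{b/h}{1-\xi}+\frac1\xi\Big)\ge\Lambda\big(1+\sqrt{b/h}\big)^2=\Lambda/\kappa .\qquad∎$$

**Theorem 2.** *With improved SICs, every game has an $(\varepsilon+(\lambda k+2)\sigma)$-tree with at most $\beta^{k+\max\{1,1/\lambda\}}$ leaves.*

*Proof.* Stop each path of the greedy tree as soon as $|D|+|T|/\lambda\ge k$ or no item is free. Every leaf has $|D|\le k$ and $|T|\le\lambda k+1$. If it has a free item, then $b\ge\lambda h$, so $\kappa\le(1+\sqrt\lambda)^{-2}=\varepsilon$. By Lemma 2 and $\Phi(X)\ge\mathrm{OPT}$, all leaves are closed for the stated gap.

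Walk down from the root, taking the one-branch with probability $\beta^{-1}$ and the zero-branch with probability $\beta^{-1/\lambda}$. By (1), this defines a distribution on the leaves. Each leaf has probability $\beta^{-|D|-|T|/\lambda}\ge\beta^{-k-\max\{1,1/\lambda\}}$, which bounds their number. ∎

**Remark 1.** The construction does not need to know OPT. At a leaf, one repeatedly solves the relaxation, updates the incumbent with the set $X$ of Lemma 2, and adds the cut. Each new cut is violated until the bound is within the stated gap of the incumbent. The loop ends because there are finitely many improved SICs.

### 3.2 A Lower Bound for All Valid Cuts

Suppose that no node with at most $a$ ones and at most $b$ zeros is closed. Then every string of $a$ ones and $b$ zeros describes a path from the root of any $\varepsilon$-tree, and so
$$\text{the number of leaves is at least }\binom{a+b}{a}. \tag{3}$$

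**Theorem 3.** *For a suitable $m=\Theta(k)$, every $\varepsilon$-tree for $\mathcal U(m,k)$ has $\Omega(\beta^k/\sqrt k)$ leaves. This holds even if each node may use all cuts that are valid on the binary vectors satisfying its fixings.*

*Proof.* Put $p=1/\beta$ and $t=k/(p+(1-p)/\lambda)$, and define
$$b=\lfloor(1-p)t\rfloor,\quad u=\lceil b/\sqrt\lambda\rceil,\quad h=\lfloor u/\sqrt\lambda\rfloor+1,\quad a=k-h,\quad m=b+u .$$
Then $a=pt+O(1)$, which is positive for large $k$. Moreover, $u/m\ge\sqrt\varepsilon$ and $\xi:=h/(u+h)>\sqrt\varepsilon$.

Take a node with at most $a$ ones and at most $b$ zeros. Extend its fixings to exactly $a$ ones and $b$ zeros, which leaves $u+h$ variables. Let $x^0$ set all of these to zero and let $x^1$ set all of them to one. Then $\Phi(x^0)=m$ and $\Phi(x^1)=b=m-u$. The point $x=(1-\xi)x^0+\xi x^1$ has coordinate sum $a+h=k$. Every permitted cut satisfies
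$$g(x)\le m-\xi u<(1-\varepsilon)m .$$
So the node is not closed, and (3) applies.

Since $a=p(a+b)+O(1)$, Stirling's formula gives $\binom{a+b}ap^a(1-p)^b=\Theta(1/\sqrt k)$. By (1), $p^a(1-p)^b=\beta^{-a-b/\lambda}=\Theta(\beta^{-k})$. ∎

**Example 1.** For $\varepsilon=1/4$ we have $\lambda=1$ and $\beta=2$. Theorem 2 branches greedily to depth $k$ and creates at most $2^k$ leaves. For even $k$, Theorem 3 shows that $\mathcal U(k,k)$ needs at least $\binom{k-1}{k/2}$ leaves, whatever valid cuts are added.

**Remark 2.** The bound survives the dominance inequalities of Tanınmış and Sinnl (2022, Theorem 5). These require a pair of items with $\rho_i(S)\ge\rho_j(S)$ for all $S\subseteq N\setminus\{i,j\}$. Arrange the $n\ge5$ items in a cycle, and add to $z(S)$ the number of edges touched by $S$, multiplied by a small $\eta>0$. The strict inequality in the proof persists. For any $i\ne j$, some neighbor $v$ of $i$ is neither $j$ nor adjacent to $j$, and then $\rho_i(\{v\})<\rho_j(\{v\})$. So no pair qualifies.

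### 3.3 A Lower Bound for Basic Cuts

In the weighted maximal covering interdiction game (WMCIG), the items are facility sites and $z(S)$ is the total profit of the customers covered by $S$. The follower opens at most $B$ sites.

**Theorem 4.** *Let $h=\lceil4/(1-\varepsilon)\rceil$, $B\ge k>h$ and $K=\lfloor(1-\varepsilon)B/2\rfloor$. There is a WMCIG with $B+k$ sites for which every $\varepsilon$-tree using only basic SICs has at least $\binom{K+k-h}{k-h}$ leaves.*

*Proof.* Give each site a private customer of profit 1, and let all sites cover one further customer of profit $K$. Then $\mathrm{OPT}=K+B$. The basic SIC of a non-empty set $S$ is
$$w\ge K+\sum_{i\in S}\big(1-(K+1)x_i\big).$$
At a node with at most $k-h$ ones and at most $K$ zeros, give every free variable the value $1/(K+1)$. These values sum to at most $2B/(K+1)\le h$, so the budget is respected. Only the variables fixed to zero contribute positively to the sum in the cut. Every basic SIC therefore has value at most $2K<(1-\varepsilon)(K+B)$. Now apply (3). ∎

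For fixed $k$, this bound grows like $B^{k-h}$. With improved SICs, Theorem 2 gives a bound independent of $B$ for all large $B$.

## 4 The Number of Cuts and Queries

We use standard properties of entropy and relative entropy: subadditivity, the chain rule and the data processing inequality (Cover and Thomas, 2006).

### 4.1 Lower Bounds

The function $F$ in (2) vanishes at both ends of its interval. It is positive in between, by strict concavity of $H$. Let $r^*$ be a maximizer, and in this subsection put $m=\lfloor r^*k\rfloor$ and $n=m+k$. Note that $k/n\ge\varepsilon$.

**Lemma 3.** *For every valid cut $g$ of $\mathcal U(m,k)$, the fraction of $k$-sets $X$ with $g(X)\ge(1-\varepsilon)m$ is at most*
$$\tau:=(n+1)e^{-kF(m/k)}=O(k\gamma^{-k}).$$

*Proof.* Let $\mathcal E\neq\emptyset$ be the family of these sets, and let $\bar x$ be its average incidence vector. Let $S$ consist of $m$ items with the smallest $\bar x_i$. For $\theta$ uniform in $(0,1]$, the set $X_\theta=\{i:\bar x_i\ge\theta\}$ has mean $\bar x$. Its complement either contains $S$ or is contained in $S$, so $\Phi(X_\theta)=|S\setminus X_\theta|$. Hence
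$$(1-\varepsilon)m\le g(\bar x)\le\mathbb E\,\Phi(X_\theta)=m-\bar x(S),$$
and $\alpha:=\bar x(S)/m\le\varepsilon$.

Subadditivity of entropy and concavity of $H$ give
$$\ln|\mathcal E|\le\sum_iH(\bar x_i)\le mH(\alpha)+kH(1-\alpha m/k).$$
The right side is concave in $\alpha$ and largest at $\alpha=k/n\ge\varepsilon$. It is therefore at most $mH(\varepsilon)+kH(\varepsilon m/k)$. The claim follows from $\binom nk\ge e^{nH(k/n)}/(n+1)$ and the smoothness of $F$ near $r^*$. ∎

**Theorem 5.** *Every $\varepsilon$-formulation of $\mathcal U(m,k)$ by valid cuts has $\Omega(\gamma^k/k)$ cuts. Every algorithm that $\varepsilon$-solves all games with $L=0$, budget $k$ and $n=m+k$ items makes $\Omega(\gamma^k/k)$ queries in the worst case.*

*Proof.* The first statement follows from Lemma 3. For the second, let $s$ be the largest integer strictly below $(1-\varepsilon)m$, and let $Y$ be a uniformly random $k$-set. Following Svitkina and Fleischer (2011), consider the matroid rank function
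$$z_Y(S)=\min\big\{m,\ |S\cap Y|+\min\{|S\setminus Y|,s\}\big\}.$$
Interdicting $Y$ shows that its game has value at most $s$.

For every $S\subseteq N$, fix an $m$-set $S^*$ that contains $S$ or is contained in $S$. The set $S^*$ fails to be a basis of the matroid only if $|S^*\setminus Y|\ge(1-\varepsilon)m$. This has probability at most $\tau$, by Lemma 3 applied to $g(x)=\sum_{i\in S^*}(1-x_i)$. If $S^*$ is a basis, then $z_Y(S)=\min\{|S|,m\}$, and $S\cap S^*$ is an optimal response to $N\setminus S$ in both games. Let the follower oracle return this response whenever it is optimal.

Fix the random bits of an algorithm with at most $t$ queries, and run it on $\mathcal U(m,k)$. Count its output as one more follower query. With probability at least $1-(t+1)\tau$, the run on $z_Y$ is identical and the output has follower value $m$. Since $(1-\varepsilon)m>s$, the algorithm then fails. Averaging over the random bits gives $(t+1)\tau\ge2/3$. ∎

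**Remark 3.** Suppose a tree branches on arbitrary linear disjunctions in $x$ and closes its leaves with valid cuts. By linear programming duality, one convex combination of the cuts suffices at each non-empty leaf. These combinations form an $\varepsilon$-formulation. Such trees therefore need $\Omega(\gamma^k/k)$ leaves on $\mathcal U(m,k)$. Together with Theorem 2, this shows $\gamma\le\beta$.

### 4.2 Sampling Improved Cuts

A leaf of a tree must agree with a leader's solution on all fixed variables. A cut can also serve solutions with which it agrees only approximately. We exploit this by sampling paths of the greedy tree. Put
$$M=\lceil k^{1/3}\rceil,\qquad J=\lceil3k/(\varepsilon M)\rceil,\qquad\Delta=k^{3/4},\qquad b_0=\lceil2\Delta/\varepsilon\rceil .$$
By adding dummy items of zero gain and zero cost, we may assume that the tree has depth at least $k+b_0+JM$.

**Algorithm 1 (one sample).**

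1. Choose $a\in\{0,\dots,k\}$ uniformly, and then a uniformly random string of $a$ ones and $b_0$ zeros. Follow this string from the root of the greedy tree.
2. Repeat $J$ times: choose $v\in\{0,\dots,M\}$ uniformly, choose a uniformly random *block* of $M$ bits with $v$ ones, and follow it.
3. At the node $(D,T)$ reached, let $X'$ be the first $\min\{k,|D|\}$ items of $D$. Compute an optimal response $O$ to $X'$. Return $X'$ and the cut $g$ that Lemma 1 gives for $T$ and $O$.

A sample uses one follower query and $O(kn)$ value queries. Since $|T|\le b_0+JM$, the loss in Lemma 1 is at most $\delta_0:=(b_0+JM+1)\sigma=O(k\sigma)$.

Let $|X|\le k$. We call the path *good for $X$* if the following conditions hold.

- **(G1)** In Step 1, an item receives the bit one exactly when it lies in $X$.
- **(G2)** At the end, $|D|\le k+\Delta$.
- **(G3)** Every initial segment $T'$ of the items that enter $T$ in Step 2 satisfies $|T'\cap X|\le\varepsilon|T'|+\Delta$.

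**Lemma 4.** *If the path is good for $X$, then $g(X)\ge(1-\varepsilon-\delta_0)\Phi(X')$.*

*Proof.* Let $x$ be the incidence vector of $X$. By Lemma 1 and $z(V)\ge\Phi(X')$, it suffices to show
$$\sum_{i\in V}d_i(\varepsilon-x_i)\ge0. \tag{4}$$
Let $\mu$ be the gain of the $b_0$-th item of $T$. The items of $V\cap D$ lie in $D\setminus X'$. They were therefore fixed in Step 2, and by (G2) there are at most $\Delta$ of them. By (P), they contribute at least $-\Delta\mu$ to (4).

The remaining items of $V$ belong to $T$ or are free. By (P), we can list them as $i_1,\dots,i_R$ with non-increasing $d_i$, beginning with $T$ in its own order. Put
$$s_t=\varepsilon t-|\{i_1,\dots,i_t\}\cap X| .$$
For $t\le b_0$, (G1) gives $s_t\ge0$. For $b_0\le t\le|T|$, (G1) and (G3) give $s_t\ge\varepsilon b_0-\Delta\ge\Delta$. Finally, (G2) implies
$$|T|\ge b_0+JM-k-\Delta\ge b_0+k/\varepsilon ,$$
so $s_t\ge\varepsilon|T|-k\ge\Delta$ also for $t>|T|$.

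Summation by parts, with $d_{i_{R+1}}:=0$, yields
$$\sum_{t=1}^Rd_{i_t}(\varepsilon-x_{i_t})=\sum_{t=1}^R(d_{i_t}-d_{i_{t+1}})s_t\ge\Delta\,d_{i_{b_0}}=\Delta\mu .$$
This proves (4). ∎

It remains to show that good paths are likely enough. The difficulty is that each bit changes which items are encountered later, so the positions of the items of $X$ along the path are not fixed. We introduce errors at controlled rates, as a test channel does in rate-distortion theory, and choose the rates by a fixed-point argument.

**Lemma 5.** *For every game and every $X$ with $|X|\le k$, the path is good for $X$ with probability at least $\gamma^{-k-o(k)}$. The $o(k)$ term depends only on $k$ and $\varepsilon$.*

*Proof.* Follow $X$ from the root until $b_0$ zeros have occurred. Step 1 selects this string with probability at least
$$\Big((k+1)\binom{k+b_0}{b_0}\Big)^{-1}=e^{-o(k)} .$$
We condition on this event, which ensures (G1). Let $\pi$ be the law of the string chosen in Step 2. We construct a second law $\nu$, depending on $X$, and compare the two.

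*Construction of $\nu$.* For $q\in[0,1]$, the *$q$-rule* draws the bit of the current item as follows.

- If $q\le\varepsilon$, the bit is one with probability $q$.
- If $q>\varepsilon$, an item outside $X$ receives a one with probability $\varepsilon$, and an item in $X$ receives a zero with probability $\varepsilon(1-q)/q$.

These probabilities are continuous in $q$. Consider the start of a block, given the path so far. Let $\phi(q)$ be the expected fraction of the block's items that lie in $X$ when the $q$-rule is used throughout the block. The map $\phi:[0,1]\to[0,1]$ is continuous, so it has a fixed point. Under $\nu$, the block is drawn with the $q$-rule for the smallest fixed point $q$.

Each item is determined before its bit is drawn. Given the past, the expected counts in the block are therefore as follows.

| Count | Expectation |
|---|---|
| items in $X$ | $Mq$ |
| items in $X$ that receive a zero | $M(1-q)\min\{q,\varepsilon\}$ |
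| items outside $X$ that receive a one | $M(1-q)\min\{q,\varepsilon\}$ |
| ones | $Mq$ |

*Paths drawn from $\nu$ are usually good.* For block $j$, define
$$A_j=\#\{\text{ones}\}-\#\{\text{items in }X\},$$
$$C_j=\#\{\text{items in }X\text{ that receive a zero}\}-\varepsilon\,\#\{\text{zeros}\}.$$
Both have conditional mean at most zero and absolute value at most $M$. By the Azuma–Hoeffding inequality, the probability that some partial sum of either sequence exceeds $\Delta-M$ is at most
$$2J\exp\Big(-\frac{(\Delta-M)^2}{2JM^2}\Big)=o(1),$$
because $JM^2=O(k^{4/3})$. If no partial sum does so, then (G2) holds, since the whole path contains at most $k$ items of $X$. Condition (G3) holds as well, since an incomplete block contributes at most $M$. So the set $G$ of good paths has $\nu(G)=1-o(1)$.

*Comparison with $\pi$.* For every $q$, a given block with $v$ ones has $\pi$-probability
$$\frac1{(M+1)\binom Mv}\ \ge\ \frac{q^v(1-q)^{M-v}}{M+1}.$$
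Given the past, a block drawn from $\nu$ has $Mq$ ones on average. The expected negative logarithm of its $\pi$-probability is thus at most $MH(q)+\ln(M+1)$. Its entropy under $\nu$ is $MH(q)$ if $q\le\varepsilon$, and otherwise it is
$$M\big[(1-q)H(\varepsilon)+qH(\varepsilon(1-q)/q)\big]=MH(q)-Mq\,F\big((1-q)/q\big).$$
By (2), the conditional relative entropy of the block is in both cases at most $Mq\ln\gamma+\ln(M+1)$.

The expected sum of $Mq$ over all blocks is the expected number of items of $X$ encountered in Step 2, which is at most $k$. The chain rule gives
$$\mathrm{KL}(\nu\,\|\,\pi)\le k\ln\gamma+J\ln(M+1)=k\ln\gamma+o(k).$$
The data processing inequality, applied to the indicator of $G$, gives
$$\nu(G)\ln\frac1{\pi(G)}\le\mathrm{KL}(\nu\,\|\,\pi)+\ln2 .$$
Hence $\pi(G)\ge\gamma^{-k-o(k)}$. ∎

**Theorem 6.** *For every game, $\gamma^{k+o(k)}$ independent samples of Algorithm 1 have the following properties with probability at least $2/3$. Their cuts form an $(\varepsilon+\delta_0)$-formulation, and the best sampled set $X'$ satisfies $(1-\varepsilon-\delta_0)\Phi(X')\le\mathrm{OPT}$.*

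*Proof.* The sampled paths have length $O(k)$, so the set $N_0$ of items that can occur on them has size $2^{O(k)}$. Whether a path is good for $X$ depends only on $X\cap N_0$, and there are $2^{O(k^2)}$ such intersections. By Lemma 5 and a union bound, $O(k^2)\gamma^{k+o(k)}$ samples include a good path for every $X$ with probability at least $2/3$.

Let $U\ge\mathrm{OPT}$ be the least sampled value of $\Phi(X')$. By Lemma 4, every $X$ with $|X|\le k$ then has a sampled cut with $\Phi(X)\ge g(X)\ge(1-\varepsilon-\delta_0)U$. Both claims follow. ∎

### 4.3 The Optimal Rates

*Proof of Theorem 1.* The lower bounds are Theorems 3 and 5. For the upper bounds, apply Theorems 2 and 6 with any fixed $\varepsilon'<\varepsilon$. The additional gap is $O(k\sigma_k)$, which is below $\varepsilon-\varepsilon'$ for large $k$. Now let $\varepsilon'$ tend to $\varepsilon$ sufficiently slowly, and use the continuity of $\beta$ and $\gamma$. ∎

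For $L=0$, a follower query reduces to the value query $z(N\setminus X)$. This gives the following special case.

**Corollary 1.** *Fix $c>1$. A non-decreasing submodular function with $z(\emptyset)=0$ can be minimized within a factor $c$ over the sets of size at least $n-k$, with probability at least $2/3$, using $n\,\gamma(1-1/c)^{k+o(k)}$ value queries. No smaller base is possible, even with an additional factor polynomial in $n$.*

**Example 2.** For $c=2$ we have $\varepsilon=1/2$, and $F'(r)=0$ becomes $5r^2-6r+1=0$. The maximum is attained at $r=1/5$, where $e^{F(r)}=27/25$.

**Remark 4.** Let $\varepsilon\to0$. Equation (1) reads $\ln\beta=-\lambda\ln(1-1/\beta)$, so $\beta\ln\beta\sim1/\varepsilon$. For $r=1/(\varepsilon\ln(1/\varepsilon))$, the three terms of $F(r)$ are $\ln r+1+o(1)$, $-1+o(1)$ and $o(1)$. Since $\gamma\le\beta$, it follows that
$$\beta\sim\gamma\sim\frac1{\varepsilon\ln(1/\varepsilon)} .$$

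## 5 Games with Large Items

We now drop the assumption on the granularity.

**Theorem 7.** *With improved SICs, every game has an $\varepsilon$-tree with $O((e/\varepsilon)^k)$ leaves. Conversely, fix an integer $B\ge2$ with $\varepsilon<(B-1)/B^2$. There are WMCIG instances with follower's budget $B$ whose $\varepsilon$-trees have $\Omega(B^k)$ leaves, even with all valid cuts.*

*Proof.* For the upper bound, we branch in phases. At the start of a phase, take the improved SIC of an optimal response to $D$, and list its free items by non-increasing coefficient $d_i$. Branch on them in this order. Start a new phase as soon as more than an $\varepsilon$-fraction of the branchings of the current phase are ones. Stop when $|D|=k$, when the current list is exhausted, or when the depth reaches $k/\varepsilon$.

A leaf with $|D|=k$ is closed by the cut of an optimal response to $D$. At any other leaf, suppose that the current phase began with $a$ ones, and hence at depth at most $a/\varepsilon$. Let $x$ be feasible at this leaf. We claim that the first $t$ items of the list have $x$-sum at most $\varepsilon t$, for every $t$. For a segment that is already fixed, this holds because the phase has not ended. A longer segment exists only if the depth limit was reached. In that case $t\ge(k-a)/\varepsilon$, while the sum is at most $k-a$.

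Summation by parts gives $\sum_i d_ix_i\le\varepsilon\Phi(D)$ for the set $D$ at the start of the phase, so the leaf is closed. The number of leaves is at most $\sum_{j\le k}\binom{\lceil k/\varepsilon\rceil}{j}=O((e/\varepsilon)^k)$.

For the lower bound, let the customers be the points of $\{1,\dots,B\}^{k+1}$, with equal profits summing to one. There are $k+1$ groups of $B$ sites, and site $v$ of group $j$ covers the customers whose $j$-th coordinate is $v$. Opening $s_j$ sites in each group $j$ yields $1-\prod_j(1-s_j/B)$. Some group always stays intact, so $\mathrm{OPT}=1$.

Let $Y$ contain exactly one site from each group. By concavity of the logarithm, the product is smallest over $0\le s_j\le B-1$, $\sum_j s_j\le B$ at $(B-1,1,0,\dots,0)$. Hence $\Phi(Y)=1-\varepsilon_B$, where $\varepsilon_B=(B-1)/B^2$.

Follow $Y$ to a leaf $(D,T)$, and put $h=k+1-|D|$. If $h\ge1$, combine the incidence vectors of $Y$ and $D$ with weights $1-1/h$ and $1/h$. This point is feasible at the leaf, and every valid cut has value at most $1-\varepsilon_B(1-1/h)$ there. As the leaf is closed, $h\le C:=\varepsilon_B/(\varepsilon_B-\varepsilon)$. So each leaf is reached by at most $B^C$ of the $B^{k+1}$ sets $Y$. ∎

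Every integer $B$ with $2\le B<1/\varepsilon-2$ is admissible. For small $\varepsilon$, the worst-case base over all games therefore lies between $1/\varepsilon-3$ and $e/\varepsilon$, both for improved SICs and for all valid cuts. For $\varepsilon=0.1$ one may take $B=8$, which exceeds $\beta\approx3.94$.

## 6 Conclusion

For a leader with a cardinality budget, small items and a fixed gap, we have determined the exact exponential rates of tree size, formulation size and query complexity. The improved SIC attains all three, whereas the basic SIC admits no bound on tree size in terms of $k$ and $\varepsilon$. These are worst-case statements, and they are compatible with the practical value of lifted and alternative cuts.

Several questions remain. The experiments of Tanınmış and Sinnl use budgets $B$ and $k$ of the same order. Theorem 7 bounds the tree size in that range, but the exact rates there are open. We also do not know the rates for a leader with a knapsack budget, or whether general disjunctions can lower the base for trees from $\beta$ to $\gamma$.
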